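# A Scaling Proof that Critical Conditional Expectation Curves Are Weak Principal Curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Principal curves are saddle points of the mean-squared projection distance, which makes that distance a poor guide to model complexity. Gerber and Whitaker (2013) replaced it by an objective that measures the failure of orthogonality. Their main theorem states that every critical point of this objective yields a weak principal curve, and is therefore a minimum. Their argument computes the first variation in all directions. This paper shows that one direction suffices. The objective is homogeneous of degree $-2$ in the coordinate mapping, so Euler's identity forces it to vanish at a critical point. The proof takes a few lines and never differentiates an integral over a level set. It also applies to the finite-sample objective.

**Keywords:** principal curve, conditional expectation, critical point, homogeneity, manifold estimation

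## 1. Introduction

A basic task in manifold learning is to summarize a distribution by a curve. Hastie and Stuetzle (1989) gave this task a statistical meaning by asking that each point of the curve be the mean of the data that project onto it. Let $Y$ be a random vector in $\mathbf R^n$.

**Definition 1 (Principal Curve, Hastie and Stuetzle, 1989)** *For a smooth curve $g$, let $\lambda_g(y)$ be the largest parameter of a point of $g$ nearest to $y$. The curve is principal for $Y$ if it is self-consistent, that is, if $g(s)=E[Y\mid\lambda_g(Y)=s]$.*

Such curves are critical for the mean-squared projection distance, but Duchamp and Stuetzle (1996) found that in the plane they are saddle points. In response, Gerber and Whitaker (2013) take a coordinate mapping $\lambda$ as the unknown, set $g_\lambda(s)=E[Y\mid\lambda(Y)=s]$, and minimize

$$q(\lambda,Y)^2=E\Big[\big\langle g_\lambda(\lambda(Y))-Y,\;g_\lambda'(\lambda(Y))\big\rangle^2\Big].$$

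Their Theorem 5 states that at every critical point the residual is orthogonal to the tangent, so that $g_\lambda$ is a weak principal curve.

The difficulty is that a general perturbation of $\lambda$ moves its level sets, and with them the curve. The original proof computes the variations of a mollified curve and of its tangent, separates local from nonlocal terms, and removes the mollifier. It then analyzes an equation involving $g_\lambda''$ on each level set. We know of no other proof. Gerber (2021) interprets the objective as a squared gradient norm and quotes the theorem, while noting that such objectives can in general have additional critical points. Gerber (2021) and Lelièvre et al. (2023) also derive the orthogonality condition at critical points of the reconstruction error, which is a different objective.

This paper uses a perturbation that leaves the level sets in place. Multiplying $\lambda$ by $c>0$ changes no residual and divides every tangent by $c$. The objective is divided by $c^2$, and so it can be stationary only if it is zero.

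Both ingredients have precedents. Gerber and Whitaker (2013, Section 2.2) observe that a reparametrization which shortens the tangent lowers the objective, and they discuss this as a possible problem for the optimization. Testing stationarity against a rescaling is classical, as in Euler's identity for homogeneous functions and the argument of Derrick (1964). The contribution here is that this observation proves the theorem.

## 2. Conditional Expectation Curves under Rescaling

The setting is that of Gerber and Whitaker (2013), none of whose results are used. The vector $Y$ has a smooth density $p$, and the closure $\Omega$ of $\{p>0\}$ is a compact connected region with smooth boundary. The space $C^k(\Omega)$ consists of the restrictions to $\Omega$ of $C^k$ functions on $\mathbf R^n$, with the usual norm. Call a function *nondegenerate* if its gradient is nonzero almost everywhere in $\Omega$ and, when $n\ge2$, its tangential gradient is nonzero almost everywhere on $\partial\Omega$.

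Fix a mollifier $K$. The conditional expectation curve of $\lambda$ is

$$g_\lambda(s)=E[Y\mid\lambda(Y)=s]=\lim_{\sigma\downarrow0}\frac{E\big[Y\,K\big((s-\lambda(Y))/\sigma\big)\big]}{E\big[K\big((s-\lambda(Y))/\sigma\big)\big]},\qquad s\in\Lambda=\lambda(\Omega). \tag{1}$$

Write

$$r_\lambda(y)=\big\langle g_\lambda(\lambda(y))-y,\;g_\lambda'(\lambda(y))\big\rangle,\qquad Q(\lambda)=q(\lambda,Y)^2=E\big[r_\lambda(Y)^2\big].$$

The domain $\mathcal D$ of $Q$ consists of all nondegenerate $\lambda\in C^2(\Omega)$ for which this expectation is defined and finite.

**Lemma 2** *If $\lambda\in\mathcal D$ and $c>0$, then $c\lambda\in\mathcal D$ and $Q(c\lambda)=c^{-2}Q(\lambda)$.*

**Proof** The function $c\lambda$ is again $C^2$ and nondegenerate. The quotient in (1) is unchanged when $(\lambda,s,\sigma)$ is replaced by $(c\lambda,cs,c\sigma)$. Hence $g_{c\lambda}(cs)=g_\lambda(s)$, and $g_{c\lambda}'(cs)=c^{-1}g_\lambda'(s)$ wherever $g_\lambda'(s)$ exists. Taking $s=\lambda(y)$ gives $r_{c\lambda}=c^{-1}r_\lambda$. Now square and take expectations. ■

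Gerber and Whitaker test the derivative of $Q$ only against *admissible variations*, which are the nondegenerate functions in $C^3(\Omega)$. The next lemma serves only to show that this restriction makes no difference.

**Lemma 3** *The admissible variations are dense in $C^2(\Omega)$.*

**Proof** Smooth functions are dense by mollification. For smooth $\tau$ and $a\in\mathbf R^n$, put $\tau_a(y)=\tau(y)+\langle a,y\rangle$. At a fixed point of $\Omega$, the gradient of $\tau_a$ vanishes for just one $a$. At a fixed point of $\partial\Omega$, its tangential gradient vanishes only for $a$ on a line. By Fubini's theorem, $\tau_a$ is nondegenerate for almost every $a$, and hence for arbitrarily small $a$. ■

### 2.1 Critical Points and Minima

As usual, a Gâteaux derivative of $Q$ at $\lambda\in\mathcal D$ is a continuous linear functional $L$ on $C^2(\Omega)$ such that, for each $\tau$,

$$Q(\lambda+\varepsilon\tau)=Q(\lambda)+\varepsilon L(\tau)+o(\varepsilon)$$

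as $\varepsilon\to0$ with $\lambda+\varepsilon\tau\in\mathcal D$. The mapping $\lambda$ is a *critical point* if $Q$ has a Gâteaux derivative there that vanishes on all admissible variations.

**Definition 4 (Weak Principal Curve, Gerber and Whitaker, 2013)** *A curve $g$ is a weak principal curve of $Y$, with coordinate mapping $\lambda$, if $g(s)=E[Y\mid\lambda(Y)=s]$ and*

$$\big\langle g(\lambda(y))-y,\;g'(\lambda(y))\big\rangle=0,\qquad y\in\Omega. \tag{2}$$

Gerber and Whitaker write (2) for all $y$, and in the proof of their theorem they require and verify it almost everywhere. We use the almost sure reading in this subsection. Section 2.2 treats the exceptional set.

**Theorem 5 (Gerber and Whitaker, 2013)** *If $\lambda$ is a critical point of $Q$, then $Q(\lambda)=0$ and $g_\lambda$ is a weak principal curve.*

**Proof** The derivative $L$ is continuous and vanishes on a dense set by Lemma 3, so $L=0$. By Lemma 2,

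$$0=L(\lambda)=\frac{d}{d\varepsilon}Q\big((1+\varepsilon)\lambda\big)\Big|_{\varepsilon=0}=\frac{d}{d\varepsilon}\frac{Q(\lambda)}{(1+\varepsilon)^{2}}\Big|_{\varepsilon=0}=-2Q(\lambda).$$

Thus $r_\lambda(Y)=0$ almost surely, which is (2). Self-consistency is the definition of $g_\lambda$. ■

The two corollaries of the original theorem follow in the same way.

**Corollary 6** *Every critical point of $Q$ is a global minimum. A mapping $\lambda\in\mathcal D$ is a local minimum if and only if $g_\lambda$ is a weak principal curve with coordinate mapping $\lambda$, and the minimum is then global.*

**Proof** We have $Q\ge0$, with equality exactly when (2) holds almost surely. Critical points have $Q=0$ by Theorem 5. If $Q(\lambda)>0$, then $Q(c\lambda)<Q(\lambda)$ for every $c>1$, so $\lambda$ is not a local minimum. ■

### 2.2 Orthogonality at Every Point

Everything the original proof concludes has now been established. This supplement passes from almost every $y$ to every $y$, a step that proof does not take. For (2) to have a meaning at every $y$, the curve must be differentiable on all of $\Lambda$, one-sidedly at the endpoints. Case (b) below includes both kinds of density that Gerber and Whitaker describe: those positive on $\Omega$ and those that fall to zero at its boundary.

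**Proposition 7** *Let $\lambda\in\mathcal D$ satisfy $Q(\lambda)=0$, and let $g=g_\lambda$ be differentiable on $\Lambda$. Suppose that (a) $g'$ is continuous, or (b) $p>0$ Lebesgue-almost everywhere in $\Omega$. Then (2) holds for every $y\in\Omega$.*

**Proof** In case (a), $r_\lambda$ is continuous and vanishes almost surely. Every nonempty relatively open subset of $\Omega$ has positive probability, so $r_\lambda\equiv0$.

In case (b), $r_\lambda=0$ Lebesgue-almost everywhere. Fix $y\in\Omega$ and let $s_0=\lambda(y)$. The level set $\{\lambda=s_0\}$ is null, because outside the null set $\{\nabla\lambda=0\}$ it lies in a $C^1$ hypersurface. Since $\partial\Omega$ is smooth, $\Omega$ contains a small solid cone with vertex $y$. Polar coordinates in this cone give a unit vector $e$ and a segment $\{y+te:0\le t\le T\}\subset\Omega$, with $T>0$, such that

$$r_\lambda(y+te)=0\quad\text{and}\quad s_t:=\lambda(y+te)\ne s_0\qquad\text{for almost every }t.$$

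Put $f(s)=\frac12\|g(s)-y\|^2$, so that $r_\lambda(y)=f'(s_0)$. The function

$$H(t)=f(s_t)-\int_0^t\big\langle e,\;g(s_t)-g(s_u)\big\rangle\,du$$

is differentiable at every $t\in[0,T]$, with

$$H'(t)=\big\langle g(s_t)-y-te,\;g'(s_t)\big\rangle\frac{ds_t}{dt}=r_\lambda(y+te)\frac{ds_t}{dt}.$$

This vanishes almost everywhere. A function that is differentiable at every point of a compact interval, with integrable derivative, is an indefinite integral of that derivative (Rudin, 1987, Theorem 7.21). Hence $H(t)=H(0)=f(s_0)$ for all $t$.

Since $g$ is bounded and differentiable at $s_0$, there is a $C$ with $\|g(s)-g(s_0)\|\le C|s-s_0|$ on $\Lambda$. Let $t_k$ maximize $|s_t-s_0|$ over $[0,T/k]$. Then $s_{t_k}\ne s_0$ and $s_{t_k}\to s_0$, and

$$|f(s_{t_k})-f(s_0)|\le\int_0^{t_k}\|g(s_{t_k})-g(s_u)\|\,du\le2Ct_k\,|s_{t_k}-s_0|.$$

Dividing by $|s_{t_k}-s_0|$ and letting $k\to\infty$ gives $r_\lambda(y)=f'(s_0)=0$. ■

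### 2.3 Remarks

Theorem 5 uses stationarity only in the direction $\tau=\lambda$, and the derivative in that direction always exists by Lemma 2. If $\lambda\in C^3(\Omega)$, or if $C^2$ variations are allowed, this direction is itself admissible. Lemma 3 is then unnecessary, and vanishing directional derivatives suffice. The continuity that is part of the definition of a Gâteaux derivative is used only when $\lambda$ is less smooth than the test directions.

Everywhere differentiability appears in Proposition 7 as a hypothesis because nondegeneracy alone does not imply it, contrary to Corollary 3 of Gerber and Whitaker (2013). For the uniform distribution on the unit disc, the nondegenerate mapping $\lambda(y)=y_1^3$ has $g_\lambda(s)=(s^{1/3},0)$. Theorem 5 is unaffected, since it needs only that $Q(\lambda)$ be defined.

The scaling step does not depend on $\lambda$ being scalar. For $\lambda$ with values in $\mathbf R^m$, replace $r_\lambda(y)$ by $Dg_\lambda(\lambda(y))^{\mathsf T}(g_\lambda(\lambda(y))-y)$ and its square by the squared norm. The identity $r_{c\lambda}=c^{-1}r_\lambda$ persists, so stationarity under rescaling again forces orthogonality.

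The proof also shows a limit of the theorem. As $c\to\infty$, $Q(c\lambda)$ tends to zero while the image of the curve stays fixed. A small value of $Q$ therefore says nothing about the fit unless the scale of $\lambda$ is controlled. Gerber and Whitaker mention a variant with normalized tangents, which is scale invariant. Neither their theorem nor the present proof concerns that variant.

## 3. The Objective for Data Sets

For data $y_1,\dots,y_N$, Gerber and Whitaker (2013) take $\lambda$ to be a kernel-weighted average of parameters $Z=(z_1,\dots,z_N)$. The coordinates $s_i=\lambda(y_i)$ are thus linear in $Z$. The curve is a locally linear regression with bandwidth $\sigma_g$: its value $\hat g(s)$ is the vector $a$ in the pair $(a,b)$ minimizing

$$\sum_{i=1}^N e^{-(s_i-s)^2/(2\sigma_g^2)}\,\|y_i-a-b(s_i-s)\|^2. \tag{3}$$

If the $s_i$ are not all equal, the minimizer is unique and smooth in $(Z,\sigma_g,s)$. The objective is $\hat Q=\frac1N\sum_i\langle\hat g(s_i)-y_i,\hat g'(s_i)\rangle^2$. Gerber and Whitaker caution that descent in $Z$ may meet local minima that are not orthogonal. There are none when $\sigma_g$ is optimized as well.

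**Proposition 8** *If the $s_i$ are not all equal and $\hat Q$ is stationary in $(Z,\sigma_g)$, then $\hat Q=0$.*

**Proof** The sum (3) is unchanged when $Z$, $\sigma_g$ and $s$ are multiplied by $c>0$ and $b$ is divided by $c$. The curve fitted with $(cZ,c\sigma_g)$ is therefore $s\mapsto\hat g(s/c)$, which gives $\hat Q(cZ,c\sigma_g)=c^{-2}\hat Q(Z,\sigma_g)$. Differentiating at $c=1$ yields $0=-2\hat Q$. ■

## 4. Conclusion

The orthogonality objective has no critical point with a positive value because rescaling the coordinate mapping lowers any positive value to first order. This fact replaces the computation of the full first variation, and it holds for curves, manifolds and finite samples alike. A description of the critical points of scale-invariant versions of the objective would need a different argument.
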